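# Estimating the tail dependence coefficient: the exact bias–variance frontier and the best possible threshold rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual power bound on the threshold bias, we determine with exact constants which pairs of bias and variance can be reached when estimating the tail dependence coefficient. The lower bound holds for every estimator. It is attained by an average of rank-based threshold estimators, with weights given by the minimum of a random walk attached to the tail copula. The saving in sample size over the best single threshold is unbounded in the Clayton and Gumbel families. When the bias bound is unknown, we find the smallest worst-case mean squared error of a rate-adaptive estimator, constant included, and a data-driven rule attaining it within any prescribed tolerance.

## 1 Introduction

A portfolio or a river system is most exposed when several of its components are extreme together. The tail dependence coefficient (TDC) summarizes this exposure in one number. Its standard nonparametric estimator counts the observations whose two ranks both lie beyond a threshold (Schmidt and Stadtmüller, 2006). An extreme threshold gives a large variance and a moderate one gives a large bias.

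Several rules for choosing the threshold exist, including the plateau-finding algorithm (Frahm et al., 2005) and those of Peng (2010) and Gijbels et al. (2022). Garcin and Nicolas (2021) derive the asymptotic mean squared error (MSE) and minimize a Clayton or Gumbel approximation of it. They also derive the MSE of an average over several thresholds, but restrict its minimization to blocks of consecutive ranks. Their work leads to three questions. Which average is best? Can an estimator of another form do better? How small can the MSE be when the threshold must be learned from the data?

The available optimality theory concerns rates. Drees and Huang (1998) showed that the empirical estimator with a suitable threshold has the best attainable rate. Fougères et al. (2015) and Beirlant et al. (2016) remove the leading bias under higher-order conditions, and Bücher et al. (2026) give finite-sample linearizations. For extreme-value copulas, Bücher et al. (2011) optimize weights numerically within a family of estimators. More is known for the univariate tail index: optimal kernels (Csörgő et al., 1985), risk bounds from a white noise limit (Drees, 2001), and adaptive rates (Carpentier and Kim, 2015). Those constants do not carry over to the TDC, because ranking makes the noise non-white. We know of no published sharp constant for the TDC that is valid for all estimators.

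We answer the three questions. The noise created by the ranks is governed by a random walk, and averaging the thresholds according to the minimum of this walk makes it white (Theorem 1). This leads to the exact frontier between bias and variance for all estimators (Theorem 2), and to the exact MSE of the best adaptive procedure (Theorem 3).

The proofs use several known ideas. These are Spitzer's (1956) identity, its role in optimal stopping (Darling et al., 1972), and hardest one-dimensional subfamilies (Donoho and Liu, 1991). We also use the bias–variance argument of Low (1995), in the form given by Derumigny and Schmidt-Hieber (2023). The treatment of adaptation follows Lepski (1990), Brown and Low (1996), Lepski and Spokoiny (1997) and Tsybakov (1998).

Section 2 sets out the model. Section 3 treats bias and variance, Section 4 treats threshold selection, and Section 5 concludes. All proofs are in the appendices.

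## 2 Tail dependence coefficient

We observe $n$ independent pairs $(X_i,Y_i)$ with unknown continuous margins and copula $C$. Write $\delta(u)=C(u,u)$ and $\lambda_C(u)=\delta(u)/u$. The lower TDC is $\lambda_C=\lim_{u\downarrow0}\lambda_C(u)$. Changing the signs of the observations gives the corresponding results for the upper tail.

A tail copula is a limit $\Lambda(x,y)=\lim_{s\downarrow0}C(sx,sy)/s$. It is the distribution function of a homogeneous measure on $(0,\infty)^2$, also denoted by $\Lambda$. We add mass on the lines $\{y=\infty\}$ and $\{x=\infty\}$ so that both margins are Lebesgue measure on $(0,\infty)$. By homogeneity, there are probability laws $\nu_1,\nu_2$ on $(0,\infty]$ such that

$$\int_{x<\infty} f\,d\Lambda=\int_0^\infty\!\!\int f(x,xw)\,\nu_1(dw)\,dx,\qquad \int_{y<\infty} f\,d\Lambda=\int_0^\infty\!\!\int f(yw,y)\,\nu_2(dw)\,dy. \tag{1}$$

We call $\Lambda$ *regular* if $\lambda=\Lambda(1,1)$ lies in $(0,1)$ and the diagonal has no mass. The second condition means that $\Lambda$ is differentiable at $(1,1)$. Its partial derivatives there are

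$$a=\nu_1((0,1)),\qquad b=\nu_2((0,1)),\qquad a+b=\lambda .$$

Fix a regular $\Lambda$, numbers $\beta,L,r>0$, and $u_0\in(0,1/5]$. Let $\mathcal P(\beta,L)$ be the set of distributions with continuous margins whose copula satisfies, for $0<u,v\le u_0$,

$$|\lambda_C(u)-\lambda_C|\le Lu^\beta,\qquad |C(u,v)-\Lambda(u,v)|\le r\,(u\vee v). \tag{2}$$

The first inequality is the usual second-order bound. The second localizes the problem, which is needed because the sharp constants depend on the tail copula. Every copula with tail copula $\Lambda$ satisfies it when $u_0$ is small. None of our estimators uses $\Lambda$, $r$ or $u_0$.

## 3 Nonparametric estimation of the TDC

### 3.1 Single threshold

Let $R_i$ and $R_i'$ be the ranks of $X_i$ and $Y_i$. The empirical copula and the standard estimator are

$$\widehat C_n(u,v)=\frac1n\sum_{i=1}^n\mathbf 1\{R_i\le nu,\ R_i'\le nv\},\qquad \widehat\lambda_n(u)=\frac{\widehat C_n(u,u)}{u}.$$

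In the tail, the covariance function in Theorem 3 of Garcin and Nicolas (2021) takes the form

$$\mathcal K(u,v)=\int f_uf_v\,d\Lambda,\qquad f_u(x,y)=\mathbf 1\{x\vee y\le u\}-a\mathbf 1\{x\le u\}-b\mathbf 1\{y\le u\}. \tag{3}$$

Under standard conditions, $\mathcal K(u,v)/(nhuv)$ is the asymptotic covariance of $\widehat\lambda_n(hu)$ and $\widehat\lambda_n(hv)$ as $h\to0$ and $nh\to\infty$.

### 3.2 Average of estimators

Put $\kappa=\lambda-2ab>0$, $\pi_1=a(1-b)/\kappa$ and $\pi_2=b(1-a)/\kappa$, so that $\pi_1+\pi_2=1$. Define a probability law $\nu$ by

$$\nu=\pi_2\nu_1+\pi_1\nu_2\ \text{ on }(0,1),\qquad \nu=\pi_1\nu_1+\pi_2\nu_2\ \text{ on }(1,\infty], \tag{4}$$

with the remaining mass, $(a-b)^2/\kappa$, placed at $1$. For symmetric $\Lambda$, this is simply $\nu=\nu_1$.

Let $W,W_1,W_2,\dots$ be independent with law $\nu$. Set $\Pi_0=1$, $\Pi_j=W_1\cdots W_j$, and

$$Z=\inf_{j\ge0}\Pi_j,\qquad \mu_\beta=\mathbb E Z^\beta,\qquad \lambda_j=\mathbb E\min(1,1/\Pi_j),\qquad \omega=\exp\Big(-\sum_{j\ge1}\frac{\lambda_j}{j}\Big). \tag{5}$$

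**Theorem 1.** *Let $\Lambda$ be regular.*

*(i) We have $\mathbb P(Z\le z)\le z$ for $z\in[0,1]$, and*

$$\mu_\beta=\exp\Big(-\sum_{j\ge1}\frac{\mathbb E(1-\Pi_j^\beta)_+}{j}\Big),\qquad \omega=\mathbb E\Big(1-\sup_{j\ge1}\Pi_j^{-1}\Big)_+ .$$

*Moreover, $0<\omega\le\min\{1-\lambda,\ 4(1-\mathbb E W^{-1/2})\}$.*

*(ii) We have $\mathcal K(u,u)=\kappa(1-\lambda)u$. If $Z'$ is an independent copy of $Z$, then*

$$\mathbb E\left[\frac{\mathcal K(uZ,vZ')}{ZZ'}\right]=\kappa\,\omega\,(u\wedge v).$$

See Appendix A for the proof.

The second expression for $\omega$ identifies it as the extremal index of the tail chain $(1/\Pi_j)$ (Smith, 1992; Perfekt, 1994), although our observations are independent. By part (ii), averaging $\widehat\lambda_n(uZ)$ over $Z$ produces a Brownian covariance. It also replaces the variance factor $1-\lambda$ by $\omega$ and multiplies the bias bound by $\mu_\beta\le1$.

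The weights are estimated from the ranks as follows, with $k_0=\lceil\sqrt n\rceil$.

1. Let $\widehat\nu_1$ be the empirical law of $R_i'/R_i$ over $R_i\le k_0$, and $\widehat\nu_2$ that of $R_i/R_i'$ over $R_i'\le k_0$. Put $\widehat a=\widehat\nu_1((0,1))$, $\widehat b=\widehat\nu_2((0,1))$ and $\widehat\kappa=\widehat a+\widehat b-2\widehat a\widehat b$.
2. Define $\widehat\nu$ by (4), with the remaining mass at $1$. If $\widehat\kappa=0$, take the point mass at $\infty$. Define the walk $\widehat\Pi_j$ and $\widehat\omega$ as in (5).
3. Let $\widehat Z$ have distribution function $\min\{z,\mathbb P^*(\inf_{j\ge0}\widehat\Pi_j\le z)\}$ on $[0,1]$. A star means that the data are held fixed.

Let $T_\beta$ be an independent variable with density $(\beta+1)t^\beta$ on $(0,1)$. Our average estimator with bandwidth $h$ is

$$\overline\lambda_{n,\beta}(h)=\mathbb E^*\big[\widehat\lambda_n(h\,T_\beta\widehat Z)\big]. \tag{6}$$

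All its weights are nonnegative.

### 3.3 The frontier between bias and variance

For any estimator $\check\lambda_n$, rank-based or not, let

$$B_n(\check\lambda_n)=\sup_{\mathcal P(\beta,L)}|\mathbb E\check\lambda_n-\lambda_C|,\qquad V_n(\check\lambda_n)=\sup_{\mathcal P(\beta,L)}\operatorname{Var}\check\lambda_n .$$

With $\gamma_\beta=(\beta+1)/(2\beta+1)$, define

$$B^\star(h)=\gamma_\beta L\mu_\beta h^\beta,\qquad V^\star(h)=\frac{2\gamma_\beta\kappa\omega}{nh}. \tag{7}$$

**Theorem 2.** *Let $\Lambda$ be regular, $\beta,L,c>0$, and $h=c\,n^{-1/(2\beta+1)}$.*

*(i) For each $\eta>0$ there is $r>0$ such that, for every $u_0$ and all large $n$,*

$$B_n(\overline\lambda_{n,\beta}(h))\le(1+\eta)B^\star(h),\qquad V_n(\overline\lambda_{n,\beta}(h))\le(1+\eta)V^\star(h).$$

*(ii) For every $r$, every $u_0$ and every sequence of estimators $\check\lambda_n$,*

$$\liminf_{n\to\infty}\left\{\frac{B_n(\check\lambda_n)}{B^\star(h)}+2\beta\sqrt{\frac{V_n(\check\lambda_n)}{V^\star(h)}}\right\}\ge2\beta+1 .$$

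Appendix D contains the proof, which relies on Appendices B and C.

Thus no estimator improves on both the bias and the variance of (6). The sum $B^\star(h)^2+V^\star(h)$ is smallest when $V^\star=2\beta B^{\star2}$. At that bandwidth, (ii) and the Cauchy–Schwarz inequality show that the smallest possible value of $B_n^2+V_n$, as $n\to\infty$ and then $r\to0$, is

$$(2\beta+1)\left(\frac{(\gamma_\beta L\mu_\beta)^{1/\beta}\,\gamma_\beta\kappa\omega}{\beta n}\right)^{2\beta/(2\beta+1)} .$$

A single threshold $\alpha$ has bias bound $L\alpha^\beta$ and asymptotic variance $\kappa(1-\lambda)/(n\alpha)$. By (7), the average reaches the same pair with only $e_\beta n$ observations, where

$$e_\beta=2\gamma_\beta^{1+1/\beta}\mu_\beta^{1/\beta}\,\frac{\omega}{1-\lambda}<\frac{\omega}{1-\lambda}\le1 . \tag{8}$$

The strict inequality follows from $(1+x)^{1/x}>2$ at $x=\beta/(\beta+1)$.

### 3.4 Examples

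**Proposition 1.** *For the lower tail of the Clayton copula with parameter $\theta>0$, and for the upper tail of the Gumbel copula with parameter $\theta>1$, we have respectively*

$$\omega\le4\left(1-\frac{\Gamma(1+\frac1{2\theta})^2}{\Gamma(1+\frac1\theta)}\right),\qquad \omega\le4\left(1-\frac{\Gamma(1-\frac1{2\theta})^2}{\Gamma(1-\frac1\theta)}\right).$$

*In both families, $\sup_\beta e_\beta=O(1/\theta)$ as $\theta\to\infty$.*

Even a perfectly selected threshold can therefore need arbitrarily many times more data than the average (6). In the next family, all the constants are elementary.

**Proposition 2.** *Let $\theta>0$, and let $\Lambda$ be symmetric with $\Lambda(x,y)=x-x^{\theta+1}y^{-\theta}/(2\theta+1)$ for $x\le y$. Then $\lambda=2\theta/(2\theta+1)$ and $\omega=(\theta+1)^{-2}$. The variable $Z$ equals $1$ with probability $1/(\theta+1)$ and is otherwise uniform on $(0,1)$.*

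Both propositions are proved in Appendix E. In Proposition 2, $e_1$ is about $0.66$, $0.33$ and $0.17$ for $\lambda=0.5$, $0.8$ and $0.9$.

## 4 Selection of the threshold

### 4.1 A clipping algorithm

We now suppose that $\beta$ and $L$ are unknown. The following rule is a relative of the method of Lepski (1990) and of the interval method of Goldenshluger and Nemirovski (1997). Its only input is a tolerance $\eta=1/m$, with $m$ a positive integer.

1. Form the grids $\mathcal B=\{j/m:1\le j\le m^2\}$ and $\mathcal H=\{(1+\eta)^{-j}:j\ge1\}\cap[(\log n)^2/n,1]$.
2. For each $(\beta,h)\in\mathcal B\times\mathcal H$, form the closed interval with centre $\overline\lambda_{n,\beta}(h)$ and half-width
$$\widehat s_{\beta,h}=(1+\eta)\sqrt{\frac{4\gamma_\beta\,\widehat\kappa\,\widehat\omega\,\log(1/h)}{nh}}.$$
3. Start from the value $1/2$. Visit the intervals by decreasing $h$, in any order for equal $h$. At each visit, replace the current value by the nearest point of the interval.

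The final value is the estimator $\widetilde\lambda_n$.

### 4.2 The smallest possible MSE

Call $\check\lambda_n$ *rate-adaptive* if its maximal MSE over $\mathcal P(\beta,L)$ is at most $n^{-2\beta/(2\beta+1)+o(1)}$ for every $\beta$ and $L$. This is a weak requirement, since any logarithmic loss is allowed. Define

$$h_n^\star=\left(\frac{\kappa\,\omega\,\log n}{\beta^2(\beta+1)L^2\mu_\beta^2\,n}\right)^{1/(2\beta+1)},\qquad \psi_n=(\beta+1)L\mu_\beta\,(h_n^\star)^\beta . \tag{9}$$

**Theorem 3.** *Let $\Lambda$ be regular.*

*(i) There is $r>0$, depending only on $\Lambda$ and $\eta$, such that for all $\beta$, $L$ and $u_0$,*

$$\limsup_{n\to\infty}\ \psi_n^{-2}\sup_{\mathcal P(\beta,L)}\mathbb E(\widetilde\lambda_n-\lambda_C)^2\le(1+\eta)^6 .$$

*(ii) For every $r$ and $u_0$, every rate-adaptive estimator satisfies, for all $\beta$ and $L$,*

$$\liminf_{n\to\infty}\ \psi_n^{-2}\sup_{\mathcal P(\beta,L)}\mathbb E(\check\lambda_n-\lambda_C)^2\ge1 .$$

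See Appendix F for the proof.

Hence $\psi_n^2$ is the exact adaptive minimax MSE. One estimator attains it, up to the chosen tolerance, simultaneously for all regular tail copulas and all $\beta,L>0$. Part (ii) covers plateau, plug-in, bootstrap and bias-correction methods alike. Any method that beats $\psi_n^2$ by a constant factor on one class loses a power of $n$ on another.

## 5 Discussion and conclusion

The accuracy with which the TDC can be estimated depends on the tail copula only through $\kappa\omega\mu_\beta^{1/\beta}$. This number determines both the bias–variance frontier and the adaptive MSE. A single fixed threshold does not reach the frontier, and an explicit positive average does.

The results are asymptotic, and we have not studied finite-sample performance. They exclude $\lambda\in\{0,1\}$ and serial dependence. For known $\beta$ and $L$, Theorem 2 is exact for maximal bias and maximal variance taken separately, and we do not claim the exact constant for the maximal MSE in that case. Stronger assumptions, such as an exact expansion of the bias or bias bounds off the diagonal, define smaller models in which further gains may be possible.

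## References

Beirlant, J., Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2016). Bias-corrected estimation of stable tail dependence function. *J. Multivariate Anal.* 143.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Bücher, A., Dette, H. and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence. *Ann. Statist.* 39.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13.

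Darling, D. A., Liggett, T. and Taylor, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* 43.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* 64.

Fougères, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. *Ann. Statist.* 43.

Frahm, G., Junker, M. and Schmidt, R. (2005). Estimating the tail-dependence coefficient: properties and pitfalls. *Insurance Math. Econom.* 37.

Garcin, M. and Nicolas, M. L. D. (2021). Nonparametric estimator of the tail dependence coefficient: balancing bias and variance. arXiv:2111.11128.

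Gijbels, I., Kika, V. and Omelka, M. (2022). Choice of smoothing parameter in multivariate copula-based tail coefficients. *J. Statist. Plann. Inference* 221.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* 25.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Peng, L. (2010). A practical way for estimating tail dependence functions. *Statist. Sinica* 20.

Perfekt, R. (1994). Extremal behaviour of stationary Markov chains with applications. *Ann. Appl. Probab.* 4.

Schmidt, R. and Stadtmüller, U. (2006). Non-parametric estimation of tail dependence. *Scand. J. Statist.* 33.

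Smith, R. L. (1992). The extremal index for a Markov chain. *J. Appl. Probab.* 29.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26.

## A Proof of Theorem 1

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,\infty)$ and $\mathbf 1_u$ for the indicator of $(0,u]$. Functions in $L^2$ are given the value $0$ at $\infty$. Let

$$Pf(x)=\mathbb E f(xW),\qquad Sf(x)=\mathbb E f(xZ).$$

**Covariance.** For $K\in L^2$, put $g(x,y)=g_K(x,y)=K(x\vee y)-aK(x)-bK(y)$ and

$$g_1(x)=\int_{(0,\infty]}g(x,xw)\,\nu_1(dw),\qquad g_1^-(x)=\int_{(0,1)}g(x,xw)\,\nu_1(dw),\qquad D_1=g_1^--ag_1 .$$

Define $g_2$, $g_2^-$ and $D_2=g_2^--bg_2$ by exchanging the coordinates. We have $g(x,xw)=(1-a)K(x)-bK(xw)$ for $w<1$, and $g(x,xw)=(1-b)K(xw)-aK(x)$ for $w>1$. Therefore

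$$D_1(x)=a(1-a)K(x)-\kappa\pi_2\int_{(0,1)}K(xw)\,\nu_1(dw)-\kappa\pi_1\int_{(1,\infty]}K(xw)\,\nu_1(dw).$$

Add the analogous formula for $D_2$ and use $a(1-a)+b(1-b)=\kappa(1-\nu\{1\})$. Together with (1), this gives, for $H\in L^2$,

$$D_1+D_2=\kappa(I-P)K,\qquad \int g_Hg_K\,d\Lambda=\langle H,D_1+D_2\rangle=\kappa\langle H,(I-P)K\rangle . \tag{10}$$

In particular, $\mathcal K(u,v)=\kappa\langle\mathbf 1_u,(I-P)\mathbf 1_v\rangle$.

**Symmetry of the walk.** Apply both formulas in (1) to $\mathbf 1\{x<\infty,y\le1\}f(y/x)$. We get

$$\int_{(0,\infty)}w^{-1}f(w)\,\nu_1(dw)=\int_{(0,\infty)}f(1/w)\,\nu_2(dw),$$

and the same holds with the indices exchanged. By (4), and then by independence,

$$\mathbb E[\Pi_j^{-1}f(\Pi_j);\,\Pi_j<\infty]=\mathbb E[f(1/\Pi_j);\,\Pi_j<\infty]. \tag{11}$$

Hence $\lambda_j=2\mathbb P(\Pi_j<1)+\mathbb P(\Pi_j=1)$. For $j=1$ this equals $\{2ab(2-\lambda)+(a-b)^2\}/\kappa=\lambda$. It follows that $\mathcal K(u,u)=\kappa(1-\lambda)u$.

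By (11), $\mathbb E W^{-1}=\mathbb P(W<\infty)\le1$. So $1/\Pi_j$ is a nonnegative supermartingale, and the maximal inequality gives $\mathbb P(Z\le z)\le z$. In particular, $\mathbb E Z^{-1/2}\le2$.

Since $\nu\{1\}<1$, the Cauchy–Schwarz inequality gives $\varphi:=\mathbb E W^{-1/2}<1$. Also $\prod_{i\le j}\min(1,1/W_i)\le\min(1,1/\Pi_j)\le\Pi_j^{-1/2}$. Thus $\lambda^j\le\lambda_j\le\varphi^j$, and $0<\omega\le1-\lambda$.

**Factorization.** Spitzer's identity states that a real random walk $(\sigma_j)$ drifting to $-\infty$ satisfies, for $s>0$,

$$\mathbb E\exp\Big(-s\max_{j\ge0}\sigma_j\Big)=\exp\Big(-\sum_{j\ge1}j^{-1}\mathbb E\big(1-e^{-s\sigma_j^+}\big)\Big).$$

Apply it to the steps $-\log(W_i\wedge M)$ and let $M\to\infty$. The series is dominated geometrically, because $\mathbb E(W\wedge M)^{-1/2}<1$ for large $M$. We obtain the formula for $\mu_\beta$.

Equivalently, $Z$ is distributed as the product of the points of a Poisson process on $(0,1)$ with intensity $\rho=\sum_jj^{-1}\mathbb P(\Pi_j\in\cdot\,,\Pi_j<1)$. This intensity satisfies $\int z^{-1/2}\rho(dz)<\infty$.

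Let $s=-1/2+i\tau$, so that $-1-\bar s=s$. By (11), $\mathbb E[\Pi_j^{\bar s};\Pi_j<1]=\mathbb E[\Pi_j^s;\Pi_j>1]$, with $\infty^s=0$. Consequently

$$|\mathbb E Z^s|^2=\exp\sum_{j\ge1}\frac{\mathbb E[\Pi_j^s+\Pi_j^{\bar s}-2;\,\Pi_j<1]}{j}=\exp\sum_{j\ge1}\frac{(\mathbb E W^s)^j-\lambda_j}{j}=\frac{\omega}{1-\mathbb E W^s}.$$

Taking $\tau=0$ gives $\omega\le4(1-\varphi)$.

The Mellin–Plancherel transform $f\mapsto\int f(x)x^{-1-s}dx$ turns $P$ and $S$ into multiplication by $\mathbb E W^s$ and $\mathbb E Z^s$. The first multiplier is real by the last display. The adjoint of $S$ is $S^\dagger f(x)=\mathbb E[Z^{-1}f(x/Z)]$. These three operators are thus bounded and commute, $P$ is self-adjoint, and

$$S(I-P)S^\dagger=\omega I. \tag{12}$$

The expectation in (ii) is $\kappa\langle S^\dagger\mathbf 1_u,(I-P)S^\dagger\mathbf 1_v\rangle$, which equals $\kappa\omega(u\wedge v)$ by (12).

**The extremal index.** The values of $Sf$ on $(0,1)$ depend only on those of $f$ on $(0,1)$. On $L^2(0,1)$, the operator $S$ is the exponential of the bounded operator $f\mapsto\int\{f(\cdot\,z)-f\}\rho(dz)$. Therefore

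$$S\text{ is invertible on }L^2(0,1). \tag{13}$$

Since $S$ preserves constants, (12) and (13) give $(I-P)S^\dagger\mathbf 1_1=\omega$ on $(0,1)$. Integrating, we obtain

$$\omega=\langle(I-P)S\mathbf 1_1,\mathbf 1_1\rangle=\int_0^1\mathbb P(xWZ>1)\,dx=\mathbb E\big(1-1/(WZ)\big)_+ .$$

Finally, $WZ$ has the law of $\inf_{j\ge1}\Pi_j$. ∎

We record two consequences. Let $w_\beta$ be the density of $T_\beta Z$, and let $J(x)=(1+1/\beta)(1-x^\beta)_+$. Then $\langle J,J\rangle=2\gamma_\beta$. Conditioning on $Z$, and then using (10) and (12), we find

$$K_\beta(x):=\int_x^\infty\frac{w_\beta(t)}{t}\,dt=S^\dagger J(x),\qquad v_\beta:=\int g_{K_\beta}^2\,d\Lambda=2\gamma_\beta\kappa\omega . \tag{14}$$

**Lemma 1.** *Suppose that $\nu^{(l)}\to\nu$ weakly on $(0,\infty]$ and that $\nu^{(l)}((0,w])\le w$ for $w<1$. Then the quantities in (5) satisfy $\omega^{(l)}\to\omega$, and $Z^{(l)}\to Z$ in law.*

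*Proof.* The variables $(W^{(l)})^{-1/2}$ are uniformly integrable, so their means are eventually at most some $\varphi'<1$. Then $\lambda_j^{(l)}$ and $\mathbb P(\Pi_j^{(l)}<1)$ are at most $\varphi'^j$. Large indices $j$ are therefore uniformly negligible in (5), and finitely many products converge jointly in law. ∎

## B Moments and linearization of the average estimator

Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $c$ denotes positive constants independent of $n$ and $p$. We use Bernstein's inequality in the following form. If $\Sigma$ is a centred sum of independent variables bounded by $M$, then for $t>0$ and $p\ge2$,

$$\mathbb P\big(|\Sigma|>\sqrt{2t\operatorname{Var}\Sigma}+2Mt\big)\le2e^{-t},\qquad \|\Sigma\|_p\le c\big(\sqrt{p\operatorname{Var}\Sigma}+pM\big). \tag{15}$$

Let $(U_i,V_i)$ be the observations transformed to uniform margins.

**Lemma 2.** *For every copula, all $u,v\in(0,1]$ and all $p\ge2$, we have $\|\widehat C_n(u,v)-C(u,v)\|_p\le c\sqrt{p(u\vee v)/n}$.*

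*Proof.* Both terms lie in $[0,u\vee v]$, which settles the case $n(u\vee v)\le p$. Otherwise, let $H_n$ be the empirical distribution function of the $(U_i,V_i)$. The sets $\{i:R_i\le nu\}$ and $\{i:U_i\le u\}$ are nested, and likewise for the second coordinate. Hence

$$|\widehat C_n(u,v)-H_n(u,v)|\le|H_n(u,1)-u|+|H_n(1,v)-v|+2/n .$$

Apply (15) to the three binomial counts. ∎

The density of $T_\beta\widehat Z$ is $\widehat w_\beta(t)=(\beta+1)t^\beta\,\mathbb E^*[\widehat Z^{-\beta-1};\widehat Z\ge t]$. Integration by parts and $\mathbb P^*(\widehat Z\le z)\le z$ give $\widehat w_\beta\le(\beta+1)^2/\beta$. The same bound holds for $w_\beta$.

Put $k=nh$ and $e_n(t)=\sqrt k\{\widehat\lambda_n(ht)-\lambda_C(ht)\}$. We split the error as $\overline\lambda_{n,\beta}(h)-\lambda_C=b_{\beta,h}+N_{\beta,h}$, where

$$b_{\beta,h}=\int_0^1\widehat w_\beta(t)\{\lambda_C(ht)-\lambda_C\}\,dt,\qquad N_{\beta,h}=k^{-1/2}\int_0^1\widehat w_\beta(t)e_n(t)\,dt .$$

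By Lemma 2 and Minkowski's inequality,

$$\|e_n(t)\|_p\le c\sqrt{p/t},\qquad \|N_{\beta,h}\|_p\le c\sqrt{p/k}. \tag{16}$$

A *$\Lambda$-sequence* is a sequence of triples $(n,C,h)$ with $n\to\infty$, $h\to0$ and $nh\ge(\log n)^2$, such that $C(sx,sy)/s\to\Lambda(x,y)$ for both $s=h$ and $s=k_0/n$. Uniform statements will follow from this principle.

**(U)** *If a property holds eventually along every $\Lambda$-sequence, then there is $r>0$ such that, for every $u_0$ and all large $n$, it holds for all $h\in[(\log n)^2/n,1/\log n]$ and all $C$ satisfying the second inequality in (2).*

Indeed, otherwise we could choose counterexamples with $r=1/l$ and $u_0\log n\ge l$, for $l=1,2,\dots$ These would form a $\Lambda$-sequence.

**Lemma 3.** *Put $\widehat\mu_s=\mathbb E^*\widehat Z^s$. Fix $\epsilon,\beta>0$ and $t\in(0,1)$ with $\mathbb P(Z=t)=0$. Along a $\Lambda$-sequence, each of the events*

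$$\{|\widehat\kappa\widehat\omega-\kappa\omega|>\epsilon\},\qquad \{|\widehat w_\beta(t)-w_\beta(t)|>\epsilon\},\qquad \Big\{\sup_{s>0}\widehat\mu_s/\mu_s>1+\epsilon\Big\}$$

*eventually has probability at most $e^{-c\sqrt n}$.*

*Proof.* Let $\widehat\Lambda(x,y)=(n/k_0)\widehat C_n(k_0x/n,k_0y/n)$. Consider any deterministic sequence of samples along which $\widehat\Lambda\to\Lambda$ at all rational points. The corresponding measures converge vaguely on $[0,\infty)^2$.

Now $\widehat\nu_1((0,w])$ is the $\widehat\Lambda$-mass of $\{x\le1,\ y\le wx\}$. It converges to $\nu_1((0,w])$ at continuity points. It is also at most $w$, because at most $wk_0$ ranks are at most $wk_0$. The same holds for $\widehat\nu_2$. Since $\nu_1\{1\}=\nu_2\{1\}=0$, we get $\widehat\kappa\to\kappa$ and $\widehat\nu\to\nu$.

Lemma 1 and Theorem 1(i) then give $\widehat\omega\to\omega$ and $\widehat Z\to Z$ in law. Hence $\widehat w_\beta(t)\to w_\beta(t)$ and $\widehat\mu_s\to\mu_s$ for each $s$. Both $\widehat\mu_s$ and $\mu_s$ are nonincreasing in $s$, and $\mu_s$ is continuous on $[0,\infty]$ with $\mu_\infty=\mathbb P(Z=1)>0$. Therefore $\limsup\sup_s\widehat\mu_s/\mu_s\le1$.

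It follows that, for large $n$, each event is contained in a fixed finite union of events $\{|\widehat\Lambda(x,y)-\Lambda(x,y)|>\epsilon'\}$. These are bounded by Lemma 2 and Markov's inequality, with $p$ a small multiple of $k_0$. ∎

**Lemma 4.** *Fix $\beta,\epsilon>0$. There is a bounded function $g$ such that, along every $\Lambda$-sequence and for any $p=p_n\in[2,\log n]$, the sum*

$$\Xi_n=k^{-1/2}\sum_{i=1}^n\{g(U_i/h,V_i/h)-\mathbb E g(U_i/h,V_i/h)\}$$

*eventually satisfies $|\operatorname{Var}\Xi_n-v_\beta|\le\epsilon$ and $\|\sqrt kN_{\beta,h}-\Xi_n\|_p\le\epsilon\sqrt p$.*

*Proof. Step 1: smooth weights.* By Lemma 3, $\|\widehat w_\beta(t)-w_\beta(t)\|_{2p}\to0$ for almost every $t$. The inequalities of Minkowski and Hölder, (16) and dominated convergence give $\|\int(\widehat w_\beta-w_\beta)e_n\|_p=o(\sqrt p)$.

Choose $w\in C_c^\infty(0,1)$ with $\epsilon'=\int|w-w_\beta|t^{-1/2}dt$ as small as needed. Put $K(x)=\int_x^\infty w(t)\,dt/t$ and $g=g_K$. Then $\|\int(w-w_\beta)e_n\|_p\le c\epsilon'\sqrt p$, and the $L^2$ distance from $K$ to $K_\beta$ is at most $\epsilon'$.

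The function $g^2-a^2K(x)^2-b^2K(y)^2$ is continuous and supported in $[0,1]^2$. The margins are uniform, and $\mathbb E g(U_i/h,V_i/h)=O(h)$. Thus $\operatorname{Var}\Xi_n\to\int g^2d\Lambda$, which is $v_\beta+O(\epsilon')$ by (10). It remains to prove that $\|\int we_n-\Xi_n\|_p=o(\sqrt p)$.

*Step 2: the margins.* Let $M_n$ put mass $1/k$ at each point $(U_i/h,V_i/h)$. By (15), $\|M_n(E)-\Lambda(E)\|_{4p}\to0$ for each bounded set $E$ with $\Lambda$-null boundary.

Put $G_1(x)=\sqrt k\{M_n([0,x]\times\mathbb R)-x\}$, and define $G_2$ similarly. The process $G_1(x)/(1-hx)$ is a martingale, and $G_1$ has stationary increments. By Doob's inequality and (15), the oscillation of $G_j$ over a subinterval of $[0,2]$ of length $d$ has $L^q$ norm at most

$$c\big(\sqrt{qd}+q/\sqrt k\big),\qquad q\ge2. \tag{17}$$

In particular, $G=\sup_{[0,2]}|G_1|+\sup_{[0,2]}|G_2|$ satisfies $\|G\|_q\le c\sqrt q$ for $2\le q\le k$.

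*Step 3: Taylor expansion.* The ranks of the point $(x,y)$, divided by $k$, are $x+G_1(x)/\sqrt k$ and $y+G_2(y)/\sqrt k$. Hence $\int we_n=\sqrt k\int K(x\vee y)\,d(M_n-\mathbb E M_n)+\Delta$, where

$$\Delta=\sqrt k\int\Big[K\Big(\big(x+\tfrac{G_1(x)}{\sqrt k}\big)\vee\big(y+\tfrac{G_2(y)}{\sqrt k}\big)\Big)-K(x\vee y)\Big]dM_n .$$

Let

$$\Delta'=\int_{y<x}K'(x)G_1(x)\,dM_n+\int_{x<y}K'(y)G_2(y)\,dM_n .$$

By (15)–(17), both $\Delta$ and $\Delta'$ have $L^{2p}$ norm $O(\sqrt p)$. Fix $d\in(0,1)$. By Markov's inequality, the event $\{G\ge d\sqrt k\}$ has probability at most $e^{-c_dk}$ for some $c_d>0$. Since $k/p\to\infty$, it contributes $o(\sqrt p)$ to $\|\Delta-\Delta'\|_p$.

Outside this event, points beyond $[0,2]^2$ contribute nothing, and ranking preserves the order of the two coordinates of points in $[0,2]^2$ with $|x-y|>d$. Taylor's formula then gives

$$|\Delta-\Delta'|\le cG\,M_n\big([0,2]^2\cap\{|x-y|\le d\}\big)+cG^2M_n([0,2]^2)/\sqrt k .$$

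The $\Lambda$-mass of the strip tends to $0$ with $d$, since $\Lambda$ is regular. Thus $\|\Delta-\Delta'\|_p=o(\sqrt p)$.

*Step 4: the linear term.* Divide $(0,1]$ into $l$ equal intervals $I_j$. On each of them, replace $K'G_1$ by its value at the right endpoint. By (17), the largest error has $L^{2p}$ norm at most $c\,l^{1/(2p)}\sqrt{p/l}\le c\,l^{-1/4}\sqrt p$ for large $n$. Moreover, $M_n\{y<x,\ x\in I_j\}\to a/l$ in $L^{2p}$. Letting $n\to\infty$ and then $l\to\infty$, we obtain in $L^p$

$$\int_{y<x}K'G_1\,dM_n=a\int_0^1K'G_1\,dx+o(\sqrt p)=-a\int K\,dG_1+o(\sqrt p).$$

The other term of $\Delta'$ gives $-b\int K\,dG_2$. The three linear terms add up to $\Xi_n$. ∎

## C Least favourable distributions

Call a regular $\Lambda$ *$\zeta$-separated* if $\nu_1\{\infty\},\nu_2\{\infty\}\ge\zeta$ and its mass in $(0,\infty)^2$ is carried by

$$\{1+\zeta\le\max(x/y,y/x)\le1/\zeta\}.$$

Given any regular $\Lambda$, restrict it to this set, multiply it by $1-\zeta$, and complete the margins at infinity. For small $\zeta$, the result $\Lambda_\zeta$ is $\zeta$-separated, and

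$$0\le\Lambda(x,y)-\Lambda_\zeta(x,y)\le\{\lambda-\Lambda_\zeta(1,1)\}(x\vee y).$$

As $\zeta\to0$, the laws $\nu_1,\nu_2$ of $\Lambda_\zeta$ converge to those of $\Lambda$. By Lemma 1, so do $\kappa$, $\omega$ and $\mu_\beta$. For small $\zeta$, the class around $\Lambda_\zeta$ with radius $r/2$ is contained in the class around $\Lambda$ with radius $r$. It therefore suffices to prove both lower bounds for separated tail copulas.

**Lemma 5.** *Let $\Lambda$ be $\zeta$-separated, and fix $\beta,L,r,u_0$. Put $g=g_{K_\beta}$, $g^h(x,y)=g(x/h,y/h)$ and $\varepsilon_h=\beta L\mu_\beta h^\beta/(\kappa\omega)$. For small $h$ there are distributions $Q_\varepsilon\in\mathcal P(\beta,L)$, $|\varepsilon|\le\varepsilon_h$, with the following properties.*

*(a) The TDC of $Q_\varepsilon$ is $\lambda+(\varepsilon/\varepsilon_h)(2\beta+1)B^\star(h)$.*

*(b) $Q_0$ does not depend on $h$ and belongs to $\mathcal P(\beta',L)$ for every $\beta'$.*

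*(c) $dQ_\varepsilon/dQ_0=1+\varepsilon q_\varepsilon$, with $q_\varepsilon$ uniformly bounded. Moreover, $\int(g^h)^2dQ_0=hv_\beta$, and $\int(q_\varepsilon-g^h)^2dQ_0=o(h)$ uniformly in $\varepsilon$ as $h\to0$.*

*Proof. Step 1: the direction of the perturbation.* We have $\mathbb E Z^{-1}\le\sum_{j\ge0}\mathbb P(W<\infty)^j\le1/\zeta$. So $K_\beta=S^\dagger J$ is bounded, continuous, nonnegative and nonincreasing, and it vanishes on $[1,\infty]$. The functions $g_j,g_j^-,D_j$ of Appendix A are continuous on $[0,\infty)$ and vanish beyond $1/\zeta$.

Let $D=(I-P)K_\beta$. By (12), $SD=\omega J$. The operator $S$ fixes constants and multiplies $x^\beta$ by $\mu_\beta$. Hence (13) yields

$$D(x)=D(0)\,(1-x^\beta/\mu_\beta)\quad\text{for }x\le1,\qquad D(0)=\omega(\beta+1)/\beta .$$

For $x\ge1$, the function $D=-PK_\beta$ is nondecreasing and nonpositive, so $D(1)\le D(x)\le0$. Therefore

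$$0\le D(0)-D(x)\le D(0)\,x^\beta/\mu_\beta\qquad\text{for all }x\ge0. \tag{18}$$

*Step 2: the margins.* We choose the margins so that the diagonal of the copula is exactly linear in $\varepsilon$. If $a>0$, define $F_1$ on $[0,1/4]$ by

$$\int_0^{F_1(x)}\{a+\varepsilon D_1(s/h)\}\,ds=\int_0^x\{a+\varepsilon g_1^-(s/h)\}\,ds . \tag{19}$$

Then $F_1(x)/x=1+O(\varepsilon)$. Differentiate (19), and use the uniform continuity of $D_1$ and the identity $g_1^--D_1=ag_1$. Uniformly in $x$,

$$F_1'(x)=1+\varepsilon g_1(x/h)+o(\varepsilon),\qquad\text{and}\qquad F_1'(x)=1\ \text{ for }x\ge2h/\zeta . \tag{20}$$

If $a=0$, then $D_1=g_1^-=0$. We then set $F_1(x)=\int_0^x\{1+\varepsilon g_1(s/h)\}ds$, and both (19) and (20) still hold. Define $F_2$ in the same way.

*Step 3: the distribution.* On $(0,1/4]^2$, let $dQ_\varepsilon=(1+\varepsilon g^h)\,d\Lambda$. Let $m_{1,\varepsilon}$ be the first marginal density of this piece. On $(0,1/4]\times(1,2)$, give $Q_\varepsilon$ the density $F_1'(x)-m_{1,\varepsilon}(x)$.

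For $x\le2h/\zeta$ and small $h$, this density is $\nu_1\{\infty\}\{1+\varepsilon g(x/h,\infty)\}+o(\varepsilon)$, by (1) and (20). For larger $x$, it does not depend on $\varepsilon$ and is at least $\zeta$. It is thus positive. Treat $(1,2)\times(0,1/4]$ in the same way. Spread the remaining mass, $1/2+\lambda/4+O(\varepsilon h)$, uniformly on $(1,2)^2$.

The margins of $Q_\varepsilon$ are continuous and equal $F_1,F_2$ on $[0,1/4]$. The likelihood ratio is $1+\varepsilon g^h+o(\varepsilon)$ on $\{x\wedge y\le2h/\zeta\}$, a set of $Q_0$-mass $O(h)$. Elsewhere it is $1+O(\varepsilon h)$, and $g^h=0$. By homogeneity, $\int(g^h)^2dQ_0=h\int g^2d\Lambda=hv_\beta$. This proves (c).

*Step 4: the copula.* For $u,v\le1/5$, the copula of $Q_\varepsilon$ equals $(1+O(\varepsilon))\Lambda(u,v)$. This gives (b) and the second inequality in (2).

Let $u\le1/5$, $x=F_1^{-1}(u)$ and $y=F_2^{-1}(u)$. Then $x/y=1+O(\varepsilon)$. Since $\Lambda$ has no mass near the diagonal, the rectangle $(0,x]\times(0,y]$ coincides up to a null set with the disjoint union $\{y'<x'\le x\}\cup\{x'<y'\le y\}$. The mass of the first set is the right side of (19), and similarly for the second. By (19) and (10), the diagonal of the copula is exactly

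$$\delta(u)=\lambda u+\varepsilon\kappa\int_0^uD(s/h)\,ds .$$

Its TDC is $\lambda+\varepsilon\kappa D(0)$, which gives (a). Finally, (18) gives

$$|\lambda_C(u)-\lambda_C|\le\frac{\varepsilon_h\kappa D(0)}{(\beta+1)\mu_\beta}\Big(\frac uh\Big)^\beta=Lu^\beta .\qquad∎$$

Substituting the definitions also gives

$$\tau^2:=nh\,v_\beta\,\varepsilon_h^2=4\beta^2B^\star(h)^2/V^\star(h). \tag{21}$$

## D Proof of Theorem 2

*(i)* By (U), it suffices to work along a $\Lambda$-sequence, with the stated $h$, whose copulas satisfy the first inequality in (2) for $u\le h$. Let

$$b^\circ=\int_0^1w_\beta(t)\{\lambda_C(ht)-\lambda_C\}\,dt .$$

This quantity is not random, and $|b^\circ|\le Lh^\beta\,\mathbb E(T_\beta Z)^\beta=B^\star(h)$. By Lemma 3, $\|b_{\beta,h}-b^\circ\|_2=o(h^\beta)=o(k^{-1/2})$. Lemma 4 with $p=2$ and arbitrary $\epsilon$ gives $\sqrt k\,\mathbb E N_{\beta,h}\to0$ and $k\operatorname{Var}N_{\beta,h}\to v_\beta$. Since $V^\star(h)=v_\beta/k$, both bounds follow.

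*(ii)* We may assume that $\Lambda$ is separated. For the stated $h$, the number $\tau$ in (21) does not depend on $n$. Divide $[-\varepsilon_h,\varepsilon_h]$ into $l$ equal steps. By Lemma 5(c), the $\chi^2$-divergence between consecutive distributions is $(4\tau^2/l^2+o(1))/n$. For $n$ observations, it tends to $e^{4\tau^2/l^2}-1$.

By the Cauchy–Schwarz inequality, the mean of $\check\lambda_n$ changes at each step by at most the square root of $V_n(\check\lambda_n)$ times this divergence. By Lemma 5(a), the total change is at least $2(2\beta+1)B^\star-2B_n(\check\lambda_n)$. Hence

$$2(2\beta+1)B^\star\le2B_n(\check\lambda_n)+\Big(l\sqrt{e^{4\tau^2/l^2}-1}+o(1)\Big)\sqrt{V_n(\check\lambda_n)} .$$

As $l\to\infty$, $l\sqrt{e^{4\tau^2/l^2}-1}$ tends to $2\tau=4\beta B^\star/\sqrt{V^\star}$. Dividing by $2B^\star$ gives the result. ∎

## E Proofs of Propositions 1 and 2

In each case $\Lambda$ is symmetric, so $\mathbb P(W\le w)=\partial_1\Lambda(1,w)$.

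*Proposition 1.* For the Clayton copula, $\Lambda(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$, so that $\mathbb P(W^{-\theta}>y)=(1+y)^{-1-1/\theta}$. For the Gumbel copula, $\Lambda(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$, so that $\mathbb P(W^\theta>y)=(1+y)^{-1+1/\theta}$.

A variable with survival function $(1+y)^{-\alpha}$ has moment of order $s\in(-1,\alpha)$ equal to $\Gamma(1+s)\Gamma(\alpha-s)/\Gamma(\alpha)$. This gives $\mathbb E W^{-1/2}$, and Theorem 1(i) gives the two bounds. Since $(\log\Gamma)''(1)=\pi^2/6$, both bounds are equivalent to $\pi^2/(6\theta^2)$ as $\theta\to\infty$. In both families $1-\lambda\sim(\log2)/\theta$. The last claim follows from (8). ∎

*Proposition 2.* Here $W$ has density $\frac{\theta(\theta+1)}{2\theta+1}\min(w^\theta,w^{-\theta-1})$. Let $Z_0$ have the stated mixture law and be independent of $W$. For imaginary $s$,

$$\mathbb E(WZ_0)^s=\frac{\theta(\theta+1)}{(\theta-s)(\theta+1+s)}\cdot\frac{\theta+1+s}{(\theta+1)(1+s)}=\frac{\theta}{\theta+1}\Big(\frac1{1+s}+\frac1{\theta-s}\Big).$$

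So $WZ_0$ has density $\frac{\theta}{\theta+1}\min(1,w^{-\theta-1})$, and $\min(1,WZ_0)$ has the law of $Z_0$. Iterate this identity. Since $\Pi_j\to\infty$ almost surely, $Z_0$ has the law of $Z$. Finally, $\omega=\mathbb E(1-1/(WZ_0))_+=(\theta+1)^{-2}$. ∎

## F Proof of Theorem 3

Fix $\beta$ and $L$. Write $h^\star=h_n^\star$ and $B=B^\star(h^\star)$. By (7) and (9),

$$\psi_n=(2\beta+1)B,\qquad (2\beta B)^2=\frac{2\log n}{2\beta+1}\,V^\star(h^\star). \tag{22}$$

*(i) Step 1: deviations beyond the half-widths.* Let $\beta'\in\mathcal B$ and $t=\log(1/h)$. Along a $\Lambda$-sequence, apply Lemma 4 with $p=t$. By Markov's inequality, $|\sqrt kN_{\beta',h}-\Xi_n|$ exceeds $e\epsilon\sqrt t$ with probability at most $e^{-t}=h$. Apply (15) to $\Xi_n$, noting that $t/k\to0$. If $\epsilon$ is small enough, then eventually

$$\mathbb P\Big(|N_{\beta',h}|>\sqrt{2(1+\eta)v_{\beta'}\log(1/h)/(nh)}\Big)\le3h. \tag{23}$$

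Let $\Omega$ be the event on which $(1+\eta)^{-1}\le\widehat\kappa\widehat\omega/(\kappa\omega)\le1+\eta$ and $\sup_s\widehat\mu_s/\mu_s\le1+\eta$. By Lemma 3, eventually $\mathbb P(\Omega^c)\le1/n$. Since $\mathcal B$ is finite, (U) provides $r=r(\Lambda,\eta)$ for which this bound and (23) hold uniformly.

On $\Omega$, the half-width $\widehat s_{\beta',h}$ is at least the square root in (23). Use Hölder's inequality with exponent $\log n$, together with (16) and (23). For $h\in\mathcal H$ with $h\le h^\star$, we get

$$\mathbb E\big[(|N_{\beta',h}|-\widehat s_{\beta',h})_+^2\,;\Omega\big]\le\frac{c\log n}{nh}\,(3h)^{1-1/\log n}\le\frac{c\log n}{n}. \tag{24}$$

*Step 2: one well-tuned interval.* Let $h_0$ be the largest element of $\mathcal H$ not exceeding $h^\star$. If $\beta\le m$, choose $\beta_0\in\mathcal B\cap[\beta,\beta+\eta]$. Otherwise, take $\beta_0=m$. In both cases,

$$\mathbb E T_{\beta_0}^\beta=\frac{\beta_0+1}{\beta_0+1+\beta}\le(1+\eta)\gamma_\beta,\qquad \gamma_{\beta_0}\le(1+\eta)\gamma_\beta .$$

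We have $h_0>h^\star/(1+\eta)$ and $\log(1/h_0)\sim(\log n)/(2\beta+1)$. On $\Omega$ and for large $n$, (22) therefore gives

$$|b_{\beta_0,h_0}|\le(1+\eta)^2B,\qquad \widehat s_{\beta_0,h_0}\le(1+\eta)^3\,2\beta B .$$

The sum of these two bounds is at most $\Psi:=(1+\eta)^3\psi_n$. On $\Omega$, every pair $(\beta',h)$ with $h\le h_0$ also satisfies $|b_{\beta',h}|\le L\widehat\mu_\beta(h^\star)^\beta\le\Psi$.

*Step 3: the successive projections.* Work on $\Omega$, and let $d(x)$ be the distance from $x$ to $[\lambda_C-\Psi,\lambda_C+\Psi]$. Just after the visit to $(\beta_0,h_0)$, the current value satisfies $d\le|N_{\beta_0,h_0}|$.

The projection of $x$ on an interval $I$ lies between $x$ and any point of $I$. Since $d$ is convex, its value at the projection is at most $\max\{d(x),\min_Id\}$. For each later interval, $\min_Id\le(|N_{\beta',h}|-\widehat s_{\beta',h})_+$. Consequently

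$$|\widetilde\lambda_n-\lambda_C|\le\Psi+|N_{\beta_0,h_0}|+\max_{\beta'\in\mathcal B,\ h\in\mathcal H,\ h\le h_0}(|N_{\beta',h}|-\widehat s_{\beta',h})_+ .$$

By (16), the second term has $L^2$ norm $O(\psi_n/\sqrt{\log n})$. The maximum has $O(\log n)$ terms, so by (24) its second moment on $\Omega$ is $O((\log n)^2/n)=o(\psi_n^2)$. All the centres lie in $[0,1]$, and hence so does $\widetilde\lambda_n$. The event $\Omega^c$ thus adds at most $1/n$ to the MSE. This proves (i).

*(ii)* We may assume that $\Lambda$ is separated. Fix $\epsilon\in(0,1)$, and apply Lemma 5 with $h=(1-\epsilon)h^\star$. Write $Q=Q_{\varepsilon_h}$. Its TDC is $\lambda+\Delta_n$, where $\Delta_n=(1-\epsilon)^\beta\psi_n$.

By (21) and (22), $\tau^2\le2(1-\epsilon)(\log n)/(2\beta+1)$. By Lemma 5(c), the log-likelihood ratio of $Q^{\otimes n}$ to $Q_0^{\otimes n}$ has mean $(1+o(1))\tau^2/2$ and variance $O(\log n)$ under $Q^{\otimes n}$. With $Q^{\otimes n}$-probability tending to one, the likelihood ratio is therefore at most $n^{(1-\epsilon/2)/(2\beta+1)}$.

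By Lemma 5(b) and rate adaptivity, the MSE of $\check\lambda_n$ at $Q_0$ is at most $n^{-1+o(1)}$. Let $E_n=\{|\check\lambda_n-\lambda|>\epsilon\Delta_n\}$. Markov's inequality gives $Q_0^{\otimes n}(E_n)\le n^{-1/(2\beta+1)+o(1)}$. Hence

$$Q^{\otimes n}(E_n)\le n^{(1-\epsilon/2)/(2\beta+1)}\,Q_0^{\otimes n}(E_n)+o(1)\longrightarrow0 .$$

Outside $E_n$, the error under $Q$ is at least $(1-\epsilon)\Delta_n$. The MSE at $Q\in\mathcal P(\beta,L)$ is thus at least $(1-o(1))(1-\epsilon)^{2\beta+2}\psi_n^2$. Letting $\epsilon\to0$ completes the proof. ∎
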